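\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3.2cm,right=3.2cm,top=2.5cm,bottom=2.5cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}[condition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\Ab{\mathbb{A}}
\newcommand\Gb{\mathbb{G}}
\newcommand\Tb{\mathbb{T}}
\newcommand\Wb{\mathbb{W}}
\newcommand\Binf{\mathcal{B}_\infty(\mathbb{A})}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{An elementary proof of weak convergence for the sequential empirical
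tail integral of an It\=o semimartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tests of B\"ucher, Hoffmann, Vetter and Dette for breaks in the jump
measure of an It\=o semimartingale rest on a functional central limit theorem
for the sequential empirical tail integral. We give a short proof of this
theorem which uses neither entropy bounds nor a limit theorem for empirical
processes. Once the increments are given random signs and sorted by size, the
oscillation of the process over a strip is controlled by a simple random walk,
and a single grid suffices. The proof works for every L\'evy measure without
atoms on the positive half-line.
\end{abstract}

\noindent\textit{Keywords and Phrases:} Brownian sheet; change points; L\'evy
measure; sequential empirical processes; symmetrization.

\smallskip
\noindent\textit{AMS Subject Classification:} 60F17, 60G51, 62G30.

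\section{Introduction}

When a process is sampled at high frequency, a large increment is most likely
caused by a single jump. Counting large increments is therefore a natural way
to estimate a L\'evy measure, and functional limit theorems for such counts can
be found in \cite{BueVet13} and \cite{Nic16}. By following the counts through
time, \cite{BHVD} obtained tests for a change in the jump behaviour. The
subject of this note is the limit theorem behind these tests, Theorem~2.4 of
their paper. All numbers quoted from that paper refer to its arXiv version.

Consider an It\=o semimartingale
\begin{multline}\label{eq:X}
X_t = X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s
 +\int_0^t\!\int_{|u|\le1}u\,(\mu-\bar\mu)(ds,du)\\
 +\int_0^t\!\int_{|u|>1}u\,\mu(ds,du),
\end{multline}
driven by a Brownian motion $W$ and a Poisson random measure $\mu$ with
intensity $\bar\mu(ds,du)=ds\,\nu(du)$, where $\int(1\wedge u^2)\,\nu(du)<\infty$.
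As always in this representation, $W$ and $\mu$ are independent. The data are
the increments $\Delta_j^nX=X_{j\Delta_n}-X_{(j-1)\Delta_n}$, $j=1,\dots,n$,
and $k_n=n\Delta_n$ is the time horizon. For $\theta\in[0,1]$ and $z>0$, the
tail integral and its sequential empirical counterpart are
\[
U(z)=\nu([z,\infty)),\qquad
U_n(\theta,z)=\frac1{k_n}\sum_{j=1}^{\ip{n\theta}}\ind_{\{\Delta_j^nX\ge z\}}.
\]
The theorem says that
\begin{equation}\label{eq:Gn}
\Gb_n(\theta,z)=\sqrt{k_n}\,\{U_n(\theta,z)-\E U_n(\theta,z)\}
\end{equation}
has a Gaussian limit whenever $\Delta_n\to0$ and $k_n\to\infty$.

The original proof checks the six hypotheses of a functional central limit
theorem for manageable triangular arrays \citep[Theorem~11.16]{Kos08}, a result
which in turn depends on chaining. To do so it invokes a criterion for Suslin
measurability, a permanence theorem for manageability and the packing bounds of
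\cite{Pol90} for sets of finite pseudodimension. It also uses an expansion of
$\Prob(X_t-X_0\ge z)$, obtained from It\=o's formula for a smooth L\'evy
density. The result has since been extended to time-varying jump measures
\citep{HVD18} and to small jumps \citep{HofVet17,HofDet19}, and the same six
hypotheses reappear in \cite{HofVet17}. We know of no earlier proof that does
without general empirical process theory. The elementary proof of Donsker's
theorem by \cite{Mar08} treats one parameter and i.i.d.\ data. The theorems
which pass from an empirical process to its sequential version in
\citet[Theorem~2.12.1]{VanWel96} and \cite{Ded26} concern a fixed stationary
sequence, whereas the law of $\Delta^n_jX$ depends on both $j$ and $n$.

Our argument starts from the following observation. Attach independent random
signs to the increments and add up the signs of those which are at least $z$.
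As $z$ decreases, the signs enter in the order of the sorted sample, so the sum
moves along a simple random walk, whatever the laws of the increments are. Two
applications of Doob's inequality then show that the oscillation of $\Gb_n$
across a strip of mass $1/r$ has a fourth moment of order $r^{-2}$. A grid
consists of $2r$ such strips, so their total contribution is of order $1/r$.
What is left is the ordinary central limit theorem at the grid points. In
particular, the relation $\Prob(\Delta_j^nX\ge z)=\Delta_n\{U(z)+o(1)\}$ is
needed only for finitely many $z$ at a time, and without a rate. This is why the
L\'evy density disappears from the assumptions.

The individual devices are classical, and only their combination into a direct
proof of the theorem is claimed here. Symmetrizing and then ordering
non-identically distributed observations is the method of \cite{MarZin84}.
Applying a maximal inequality in one coordinate after the other goes back to
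\cite{Wic69} and \cite{Cai70}. Summing maximal bounds over the intervals of one
partition is familiar from the invariance principle \citep{Bil99}, and the two
directions are also separated in the proof of Theorem~2.12.1 in
\cite{VanWel96}. For the tail probabilities we condition on the number of large
jumps and bound the small ones exponentially, following \cite{RueWoe02},
\cite{FigHou09} and \cite{BHVD}. The representation of the limit by a time
change appears, for one parameter, in \cite{Nic16} and \cite{HofVet17}.

Section~\ref{sec:weak} states two lemmas, the theorem, and its consequence for
the change point statistic. The proofs follow in the same order in the
Appendix, Section~\ref{sec:proof}. The bootstrap results of \cite{BHVD} are not
treated.

\section{Weak convergence of the sequential empirical tail integral}
\label{sec:weak}

We use the function space of \cite{BHVD}. Let $\Ab=[0,1]\times(0,\infty)$ and
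$A_k=[0,1]\times[1/k,\infty)$ for $k\in\N$, and write $\|\cdot\|_{A}$ for the
supremum norm over a set $A$. The real functions on $\Ab$ which are bounded on
every $A_k$ form the space $\Binf$, with metric
\[
d(f,g)=\sum_{k=1}^\infty2^{-k}\,(\|f-g\|_{A_k}\wedge1).
\]
Weak convergence, written $\weak$, is understood as in \cite{VanWel96}.

\begin{condition}\label{cond}
The process $X$ is given by \eqref{eq:X}, and
\begin{enumerate}
\item[(a)] $b$ and $\sigma$ are bounded, measurable and non-random;
\item[(b)] $\nu$ has no atoms in $(0,\infty)$, that is, $U$ is continuous.
\end{enumerate}
\end{condition}

By (a), the increments of $X$ are independent. \cite{BHVD} assume in addition
that $b$ and $\sigma$ are c\`agl\`ad, that all jumps are positive, and that
$\nu$ has a differentiable density $h$ on $(0,\infty)$ with
\begin{equation}\label{eq:smooth}
\sup_{z\ge\delta}\,\{h(z)+|h'(z)|\}<\infty\qquad\text{for every }\delta>0 .
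\end{equation}

Apart from independence, all we need to know about $X$ is contained in the first
lemma. For L\'evy processes its part (i) is classical
\citep[Corollary~8.9]{Sat99}. Part (ii) recovers Lemma~2.2 of \cite{BHVD} and
is used only for Corollary~\ref{cor}.

\begin{lemma}\label{lem:tail}
Assume Condition~\ref{cond} and put $p_{s,t}(z)=\Prob(X_{s+t}-X_s\ge z)$.
\begin{enumerate}
\item[(i)] For every $z>0$, $\ \sup_{s\ge0}|t^{-1}p_{s,t}(z)-U(z)|\to0$ as
$t\downarrow0$.
\item[(ii)] If \eqref{eq:smooth} holds, then for every $\delta>0$ there is a
constant $K$ such that $|p_{s,t}(z)-tU(z)|\le Kt^2$ for all $s\ge0$,
$t\in(0,1]$ and $z\ge\delta$.
\end{enumerate}
\end{lemma}

The second lemma takes the place of empirical process theory. For
$x=(\theta,z)\in\Ab$ let $Q_x=[0,\theta]\times[z,\infty)$.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n$ be independent real random variables. For a Borel set
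$S\subset\Ab$ define
\[
N(S)=\#\{j:(j/n,Y_j)\in S\},\qquad Z(S)=N(S)-\E N(S),
\]
and $M(S)=\sup_{x\in\Ab}|Z(S\cap Q_x)|$. Then, with $m=\E N(S)$,
\[
\E M(S)^4\le480\,(m+m^2).
\]
\end{lemma}

We can now state Theorem~2.4 of \cite{BHVD}, with its full conclusion and under
the weaker Condition~\ref{cond}.

\begin{theorem}\label{thm}
Assume Condition~\ref{cond}, and let $\Delta_n\to0$ and $k_n\to\infty$. Then
$\Gb_n\weak\Gb$ in $(\Binf,d)$, where $\Gb$ is a tight centred Gaussian process
with
\begin{equation}\label{eq:cov}
\E\{\Gb(\theta_1,z_1)\Gb(\theta_2,z_2)\}=(\theta_1\wedge\theta_2)\,U(z_1\vee z_2).
\end{equation}
With probability one, $\Gb$ is uniformly continuous on every $A_k$ for the
semimetric $\rho$ which is given, for $\theta_1\le\theta_2$, by
\[
\rho(\theta_1,z_1;\theta_2,z_2)^2
=\theta_1\,|U(z_1)-U(z_2)|+(\theta_2-\theta_1)\,U(z_2).
\]
\end{theorem}

The change point tests are based on the process
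\[
\Tb_n(\theta,z)=\sqrt{k_n}\,\Big\{U_n(\theta,z)-\frac{\ip{n\theta}}n\,U_n(1,z)\Big\},
\]
which is (1.2) of \cite{BHVD} after expanding the product there. Their
Corollary~2.5 and Theorem~2.6 are contained in the next statement.

\begin{corollary}\label{cor}
In the situation of Theorem~\ref{thm}, suppose also that \eqref{eq:smooth}
holds and that $\sqrt{k_n}\,\Delta_n\to0$. Put
$\tilde\Gb_n(\theta,z)=\sqrt{k_n}\{U_n(\theta,z)-\theta U(z)\}$. Then
$\tilde\Gb_n\weak\Gb$ and $\Tb_n\weak\Tb$ in $(\Binf,d)$, where
$\Tb(\theta,z)=\Gb(\theta,z)-\theta\,\Gb(1,z)$ is a tight centred Gaussian
process with covariance
$(\theta_1\wedge\theta_2-\theta_1\theta_2)\,U(z_1\vee z_2)$.
\end{corollary}

\begin{remark}
Condition~\ref{cond}(b) cannot be dropped. If $X$ is a Brownian motion plus an
independent Poisson process of rate one, then $U(1)=1$, but
$\Prob(X_t\ge1)=t/2+o(t)$. Hence $\Gb_n(1,1)$ is asymptotically normal with
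variance $1/2$, in contrast to \eqref{eq:cov}.
\end{remark}

\section{Appendix}\label{sec:proof}

Besides elementary probability and the continuous mapping theorem, we use the
following textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Doob's inequality.} A non-negative submartingale satisfies
$\E\max_{l\le n}D_l^4\le(4/3)^4\,\E D_n^4$.
\item[(F2)] \emph{Lindeberg's theorem.} Consider a triangular array of centred
random vectors, independent within rows and bounded by constants tending to
zero. If the covariance matrices of the row sums tend to $\Sigma$, then the row
sums converge in law to $\mathcal N(0,\Sigma)$.
\item[(F3)] \emph{Poisson integrals.} The variable
$\zeta=\int_s^{s+t}\!\int_{|u|\le\eps}u\,d(\mu-\bar\mu)$ has mean zero and
variance $t\int_{|u|\le\eps}u^2\,\nu(du)$, and
$\log\E e^{a\zeta}=t\int_{|u|\le\eps}(e^{au}-1-au)\,\nu(du)$ for $a\in\R$
\citep[Section~25]{Sat99}.
\item[(F4)] \emph{Brownian sheet.} There is a centred Gaussian process $\Wb$ on
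$[0,1]\times[0,\infty)$ with covariance $(\theta_1\wedge\theta_2)(y_1\wedge y_2)$
whose paths are continuous and vanish on the axes \citep[Chapter~5]{Kho02}.
\item[(F5)] \emph{Portmanteau theorem.} If $G$ is a Borel random element of a
metric space and $\E_*f(G_n)\to\E f(G)$ for all bounded $f$ with Lipschitz
constant at most one, then $G_n\weak G$. Here $\E_*$ is the inner expectation
\citep[Theorem~1.3.4]{VanWel96}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:tail}}

Fix $\delta>0$, put $\eps=(\delta\wedge1)/4$, and let $z\ge\delta$ and
$t\in(0,1]$. The constants $K$ below may change from one occurrence to the next,
but depend only on $\delta$, $\nu$ and the bounds on $b$ and $\sigma$.

The number of jumps in $(s,s+t]$ of absolute size greater than $\eps$ is Poisson
with mean $\lambda t$, where $\lambda=\nu(\{|u|>\eps\})$. Subtracting these
jumps from $X_{s+t}-X_s$ leaves
\[
R=\int_s^{s+t}b_v\,dv-t\int_{\eps<|u|\le1}u\,\nu(du)
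  +\int_s^{s+t}\sigma_v\,dW_v+\zeta ,
\]
which is independent of them. By (F3),
\begin{equation}\label{eq:R}
|\E R|+\E R^2\le Kt .
\end{equation}
For $a\ge0$ and $|u|\le\eps$ we have $e^{au}-1-au\le a^2u^2e^{a\eps}$, so (F3)
also gives
\[
\log\E e^{aR}\le Kt\,(a+a^2e^{a\eps})\le Kt\,e^{2a\eps}.
\]
Choose $a$ such that $e^{2a\eps}=1/t$. Markov's inequality then yields
$\Prob(R\ge z)\le Ke^{-4a\eps}=Kt^2$.

Let $V(y)=\nu(\{u:u\ge y,\ |u|>\eps\})$ for $y\in\R$. Then $0\le V\le\lambda$,
and $V=U$ on $(\eps,\infty)$. The event of no large jump contributes at most
$\Prob(R\ge z)$ to $p_{s,t}(z)$. Exactly one large jump contributes
$te^{-\lambda t}\,\E V(z-R)$, and two or more contribute at most $(\lambda t)^2$.
Since $1-e^{-\lambda t}\le\lambda t$, we obtain
\begin{equation}\label{eq:p}
|p_{s,t}(z)-t\,\E V(z-R)|\le Kt^2 .
\end{equation}

\noindent\textit{Proof of {\rm(i)}.} By \eqref{eq:R}, $R\to0$ in probability as
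$t\downarrow0$, uniformly in $s$. As $V$ is bounded and continuous at $z$, it
follows that $\E V(z-R)\to U(z)$ uniformly in $s$. Now apply \eqref{eq:p}.

\smallskip
\noindent\textit{Proof of {\rm(ii)}.} Under \eqref{eq:smooth} we have
$|V(z-y)-U(z)-h(z)y|\le Ky^2$ for all $y\in\R$. For $|y|\le2\eps$ this is
Taylor's formula on $[2\eps,\infty)$, and for $|y|>2\eps$ it holds because $V$
and $h(z)$ are bounded. Put $y=R$, take expectations, and apply \eqref{eq:R} and
\eqref{eq:p}. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

Let $I_j(x)=\ind_{\{(j/n,Y_j)\in S\cap Q_x\}}$ and $\|\cdot\|=\|\cdot\|_\Ab$.
Both $I_j$ and $\E I_j$ depend on $\theta$ only through $\ip{n\theta}$ and are
left-continuous in $z$. The suprema below may thus be taken over rational
points, and are measurable.

Let $(I_j')$ be an independent copy of $(I_j)$, and let $e_1,\dots,e_n$ be
independent fair signs, independent of both. Jensen's inequality, the symmetry
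of the independent differences $I_j-I_j'$, and Minkowski's inequality give
\begin{equation}\label{eq:sym}
\E M(S)^4\le\E\Big\|\sum_j(I_j-I_j')\Big\|^4
=\E\Big\|\sum_je_j(I_j-I_j')\Big\|^4
\le16\,\E\Big\|\sum_je_jI_j\Big\|^4 .
\end{equation}
Now fix the values of $Y_1,\dots,Y_n$, write $\E_e$ for the expectation over the
signs, and let $J=\{j:(j/n,Y_j)\in S\}$, a set of size $N=N(S)$. Then
\[
\Big\|\sum_je_jI_j\Big\|=\max_{l\le n}D_l,\qquad\text{where}\quad
D_l=\sup_{z>0}\Big|\sum_{j\in J,\ j\le l}e_j\ind_{\{Y_j\ge z\}}\Big| .
\]
For each $z$ the inner sum is a martingale in $l$, and only finitely many
different martingales occur. Hence $(D_l)$ is a non-negative submartingale.

List the elements of $J$ as $j_1,\dots,j_N$ in such a way that
$Y_{j_1}\ge\dots\ge Y_{j_N}$. Every set $\{j\in J:Y_j\ge z\}$ is an initial
segment of this list, so $D_n\le\max_{0\le l\le N}|e_{j_1}+\dots+e_{j_l}|$.
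Applying (F1) first to $(D_l)$ and then to the modulus of this random walk, we
get
\[
\E_e\max_{l\le n}D_l^4\le(4/3)^4\,\E_eD_n^4
\le(4/3)^8\,\E_e(e_{j_1}+\dots+e_{j_N})^4\le30N^2,
\]
because $(4/3)^8<10$ and the last fourth moment equals $3N^2-2N$. Finally, $N$
is a sum of independent indicators, whence $\E N^2\le m+m^2$. Insert these
bounds in \eqref{eq:sym}. \qed

\subsection{Proof of Theorem~\ref{thm}}

\noindent\textit{Step 1: the limit.}
Let $\phi(\theta,z)=(\theta,U(z))$ and $\Gb=\Wb\circ\phi$. This is a centred
Gaussian process with covariance \eqref{eq:cov}. Since $\phi$ maps $A_k$ into
the compact set $C_k=[0,1]\times[0,U(1/k)]$, composition with $\phi$ is a
continuous map from $C([0,1]\times[0,\infty))$, with locally uniform
convergence, to $\Binf$. The former space is Polish, so $\Gb$ is Borel
measurable and tight.

Next, $\rho(x_1;x_2)^2=\alpha(\phi(x_1),\phi(x_2))$, where $\alpha(v,w)$ is the
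area of the symmetric difference of the rectangles $[0,v]$ and $[0,w]$. The
function $\alpha$ is continuous. It vanishes only if $v=w$ or both points lie on
the axes, and in either case $\Wb(v)=\Wb(w)$. For every path and every $\eta>0$,
it is therefore bounded away from zero on the compact set
$\{(v,w)\in C_k^2:|\Wb(v)-\Wb(w)|\ge\eta\}$. This proves uniform
$\rho$-continuity of $\Gb$ on $A_k$.

\medskip
\noindent\textit{Step 2: finitely many points.}
By Lemma~\ref{lem:tail}(i), for each fixed $z>0$,
\begin{equation}\label{eq:q}
q_{nj}(z):=\Prob(\Delta_j^nX\ge z)=\Delta_n\{U(z)+o(1)\}
\qquad\text{uniformly in }j .
\end{equation}
Consequently the covariance of $\Gb_n(\theta_1,z_1)$ and $\Gb_n(\theta_2,z_2)$,
which equals
\[
\frac1{k_n}\sum_{j=1}^{\ip{n(\theta_1\wedge\theta_2)}}
\{q_{nj}(z_1\vee z_2)-q_{nj}(z_1)\,q_{nj}(z_2)\},
\]
converges to \eqref{eq:cov}. The $n$ summands of $\Gb_n$ are independent,
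centred and bounded by $k_n^{-1/2}\to0$. By (F2), the finite-dimensional
distributions of $\Gb_n$ converge to those of $\Gb$.

\medskip
\noindent\textit{Step 3: rounding to a grid.}
Fix $k,r\in\N$ and put $c=U(1/k)$. As $U$ is continuous and decreases to
$U(\infty):=0$, there are points $1/k=z_0<z_1<\dots<z_r=\infty$ with
$U(z_i)=c\,(1-i/r)$. For $(\theta,z)\in\Ab$ let
\[
\pi(\theta,z)=(\theta',z'),\qquad\text{where}\quad
\theta'=\ip{r\theta}/r,\quad z'=\min\{z_i:z_i>z\},
\]
and let $\Gb_n$ and $\Gb$ be zero at $z=\infty$. Consider the $2r$ strips
\[
S_i=\Big(\frac{i-1}r,\frac ir\Big]\times[1/k,\infty),\qquad
S_{r+i}=[0,1]\times[z_{i-1},z_i),\qquad i=1,\dots,r .
\]
We use the notation of Lemma~\ref{lem:max} with $Y_j=\Delta_j^nX$, so that
$\Gb_n(x)=k_n^{-1/2}Z(Q_x)$. By \eqref{eq:q}, $\E N(S_i)/k_n\to c/r$ for each of
the $2r$ strips. For $(\theta,z)\in A_k$,
\[
\sqrt{k_n}\,\{\Gb_n(\theta,z)-\Gb_n(\theta',z')\}
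=Z\big((\theta',\theta]\times[z,\infty)\big)+Z\big([0,\theta']\times[z,z')\big).
\]
The first rectangle is empty or equals $S_i\cap Q_{(\theta,z)}$ with
$i=r\theta'+1$. The second equals $S_{r+l}\cap Q_{(\theta',z)}$, where $z_l=z'$.
Therefore
\[
\|\Gb_n-\Gb_n\circ\pi\|_{A_k}\le\Gamma_n:=2k_n^{-1/2}\max_{i\le2r}M(S_i).
\]
Bound the fourth power of the maximum by the sum of the fourth powers. Since
$k_n\to\infty$, Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:grid}
\limsup_{n\to\infty}\E\,\Gamma_n^4\le16\cdot2r\cdot480\,(c/r)^2\le12^4\,c^2/r .
\end{equation}
As for the limit, $\|\Gb-\Gb\circ\pi\|_{A_k}\le\omega_r$, where $\omega_r$ is
the modulus of continuity of $\Wb$ on $C_k$ at distance $(1+c)/r$. For fixed
$k$, we have $\omega_r\to0$ on every path as $r\to\infty$.

\medskip
\noindent\textit{Step 4: conclusion.}
Let $f\colon\Binf\to\R$ be bounded with Lipschitz constant at most one. The
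variable $f(\Gb_n\circ\pi)$ is a bounded continuous function of the values of
$\Gb_n$ at finitely many fixed points. It is thus measurable, and
$\E f(\Gb_n\circ\pi)\to\E f(\Gb\circ\pi)$ by Step~2. Moreover,
$d(g_1,g_2)\le(\|g_1-g_2\|_{A_k}\wedge1)+2^{-k}$, so that
\[
|f(\Gb_n)-f(\Gb_n\circ\pi)|\le\Gamma_n+2^{-k},\qquad
|f(\Gb)-f(\Gb\circ\pi)|\le(\omega_r\wedge1)+2^{-k}.
\]
Both bounds are measurable. Together with \eqref{eq:grid}, they imply
\[
\limsup_{n\to\infty}|\E_*f(\Gb_n)-\E f(\Gb)|
\le12\,c^{1/2}r^{-1/4}+\E(\omega_r\wedge1)+2^{1-k}.
\]
Let $r\to\infty$, then $k\to\infty$, and apply (F5). \qed

\subsection{Proof of Corollary~\ref{cor}}

For every $k$, Lemma~\ref{lem:tail}(ii) gives, as soon as $\Delta_n\le1$,
\[
\|\tilde\Gb_n-\Gb_n\|_{A_k}\le\sqrt{k_n}\,\{K\Delta_n+U(1/k)/n\}\to0 .
\]
Define the continuous linear map $\Phi$ on $\Binf$ by
$(\Phi g)(\theta,z)=g(\theta,z)-\theta g(1,z)$. Since $U_n(1,z)\le n/k_n$,
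\[
|\Tb_n(\theta,z)-(\Phi\tilde\Gb_n)(\theta,z)|
=\sqrt{k_n}\,\Big(\theta-\frac{\ip{n\theta}}n\Big)U_n(1,z)\le k_n^{-1/2}\to0 .
\]
Both bounds are non-random, so these differences do not affect weak limits.
Theorem~\ref{thm} now yields $\tilde\Gb_n\weak\Gb$, and the continuous mapping
theorem yields $\Tb_n\weak\Phi\Gb=\Tb$. As a continuous linear image of $\Gb$,
the process $\Tb$ is tight, centred and Gaussian, and its covariance follows
from \eqref{eq:cov}. \qed

\end{document}
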